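# How Many Priority Levels Matter in Multi-Objective Stochastic Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the mixed Pareto-lexicographic order with priority levels, groups of objectives filter the arms one after another, and the regret has one digit per level. Once a single arm remains, all later digits vanish. We ask how long this takes when the $K$ arms are fixed in advance and the linear objectives are random. For orthonormal arms and two objectives per level, known results on records give about $\log^* K$ levels. We show that the worst case over arm sets is $\log K/(\log\log K)^{\Theta(1)}$, for every fixed number $m\ge2$ of objectives per level. The lower bound comes from a fixed arm set that simulates an adaptive learner of the objectives. The upper bound uses a dimension-free inequality: a random Pareto level shrinks the expected Gaussian width of every finite set by a constant factor. This inequality also bounds the expected regret digits of every policy by a geometrically decreasing sequence.

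## Introduction

In a multi-objective stochastic linear bandit (MOSLB), an arm is a feature vector, and pulling it returns noisy values of several linear objectives. Which arms are optimal depends on how the objectives are ordered. The Pareto order treats them as incomparable, while the lexicographic order consults an objective only to break ties in the preceding ones.

Cheng et al. (2024) brought a combination of the two into bandits, the mixed Pareto-lexicographic order under priority levels (MPL-PL). The first group of objectives selects its Pareto front, the second selects a Pareto front within that one, and so on. Their regret is a *gross*-scalar with one digit for each level. Their experiments draw the objectives uniformly from the unit ball and use two or three levels.

Such experiments would be uninformative under the lexicographic order, because a random first objective almost surely has a unique best arm. Under MPL-PL, a level leaves several arms with positive probability, so lower priorities matter even without ties. This raises a question specific to priority levels: *when the objectives are random, how many levels can affect the optimal set?*

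We call the number of levels needed to isolate one arm the *depth*. A union bound over pairs of arms shows that its expectation is $O(\log K)$. The case understood so far, orthonormal arms with two objectives per level, has depth about $\log^*K$ (Alsmeyer, Kabluchko, and Marynych 2017). We know of no earlier work that narrows this gap for general arm sets. Our contributions are as follows.

- We prove that each level contracts the expected Gaussian width of the optimal set by a factor independent of the arms and the dimension. For every policy, the regret digits after the first $O(\log T)$ therefore have total expectation at most one.
- We prove that every set of $K$ arms in $\mathbb R^d$ has expected depth $O(\min\{d,\ \log K/\sqrt{\log\log K}\})$. Thus the union bound is not tight.
- We construct at most $K$ arms, in dimension polylogarithmic in $K$, such that with high probability each of the first $\log K/(\log\log K)^{O(1)}$ levels removes an arm.

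The next two sections review related work and define the problem. We then state the results and describe the construction. All proofs are in the Appendix.

## Related Work

We discuss multi-objective bandits, random Pareto fronts, and the techniques that we borrow.

### Multi-objective Bandits

Drugan and Nowé (2013) introduced Pareto regret, and Lu et al. (2019) studied it for generalized linear rewards. Hüyük and Tekin (2021) defined a priority-based regret for lexicographic bandits, and Xue et al. (2025) treated lexicographic linear bandits. Priority levels come from evolutionary optimization (Lai et al. 2021). Cheng et al. (2024) adapted them to bandits, using the Grossone notation of Sergeyev (2017). These works take the number of levels as given.

### Random Pareto Fronts

The size of the Pareto front of independent points has been studied since Barndorff-Nielsen and Sobel (1966). For random linear objectives on subsets of the Boolean cube, Moitra and O'Donnell (2012) gave upper bounds and Goyal and Rademacher (2012) gave lower bounds. These results concern a single level. They have no analogue for arbitrary arms, since $K$ collinear arms all survive a level with constant probability.

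The closest work is that of Alsmeyer, Kabluchko, and Marynych (2017). They analyzed a leader election in which only the record holders survive each round, and showed that it lasts $(1+o(1))\log^*K$ rounds in probability. The Pareto maxima of independent Gaussian points in the plane are records. Their process is therefore ours for orthonormal arms and two objectives per level.

### Borrowed Techniques

Our construction merges intervals of levels as in a binary counter. This is the logarithmic method of Bentley and Saxe (1980). We use it to limit accumulated noise, as in private continual counting (Dwork et al. 2010; Chan, Shi, and Song 2011). We also use the usual encoding of priorities by geometrically decreasing weights, the sign-flipping argument of Wendel (1962), random hitting sets (Haussler and Welzl 1987), and the Łojasiewicz inequality (Bochnak, Coste, and Roy 1998). The standard Gaussian and concentration inequalities that we use can be found in Vershynin (2018).

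## Problem Description

Let $\mathcal X$ be a set of at most $K$ arms in the unit ball of $\mathbb R^d$. Each level $j=1,2,\dots$ has $m\ge2$ objectives, with parameters $\theta_{j,1},\dots,\theta_{j,m}$. The expected rewards of arm $x$ are $\langle\theta_{j,h},x\rangle$. The parameters are independent and uniform in the unit ball, and are drawn after $\mathcal X$ is fixed. A problem with $l$ levels uses the first $l$ groups. Throughout, $m$ is fixed and constants may depend on it.

Pareto dominance depends only on the directions of the parameters. We may therefore represent level $j$ by an $m\times d$ matrix $G_j$ with independent standard Gaussian entries. Call a vector *mixed* if it has both a positive and a negative entry. Almost surely no objective ties two distinct arms $x,y$. They are then incomparable at level $j$ exactly when $G_j(x-y)$ is mixed.

### Priority Levels

**Definition 1** *(Optimal sets). Let $\mathcal A_0=\mathcal X$. For $j\ge1$, let $\mathcal A_j$ consist of the arms in $\mathcal A_{j-1}$ that no arm in $\mathcal A_{j-1}$ Pareto-dominates at level $j$.*

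This is the level-by-level reading of MPL-PL used in Algorithm 3 of Cheng et al. (2024), applied to the true means. For $x\in\mathcal A_{j-1}$, the Pareto suboptimality gap at level $j$ is
$$\Delta_j(x)=\max_{y\in\mathcal A_{j-1}}\min_{h\in[m]}\langle\theta_{j,h},y-x\rangle .$$
Almost surely it is zero exactly on $\mathcal A_j$. If a policy pulls $x_1,\dots,x_T$, its Pareto level regret is
$$PLR(T)=\sum_j ①^{1-j}R_j(T),\qquad R_j(T)=\sum_{t=1}^T\Delta_j(x_t)\,\mathbb I(x_t\in\mathcal A_{j-1}).$$

### Depth

**Definition 2** *(Depth). The depth of $\mathcal X$ is $\tau(\mathcal X)=\min\{j:|\mathcal A_j|=1\}$, and the remaining arm is its winner. Let $D(K)$ be the supremum of $\mathbb E\,\tau(\mathcal X)$ over all dimensions and all sets of at most $K$ arms.*

**Remark 1** *Every policy has $R_j(T)=0$ for $j>\tau$, and a policy that tries every arm has $R_\tau(T)>0$ when $|\mathcal X|\ge2$. Thus $\tau$ is the effective length of the regret. A fixed pair is incomparable at a level with probability $1-2^{1-m}$. Hence $\Pr(\tau>l)\le K^2(1-2^{1-m})^l$ and $D(K)=O(\log K)$.*

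## The Depth of the Hierarchy

We first measure the progress made by one level, and then bound the depth from both sides.

### Contraction of the Optimal Sets

The Gaussian width of a finite set $Y$ is $w(Y)=\mathbb E_g\max_{y\in Y}\langle g,y\rangle$, where $g$ is standard Gaussian. It measures how much a further random objective can gain by choosing within $Y$.

**Theorem 1** *Let $c_m=2^{-m}/(4m^2(m+1)^2)$. For every finite arm set and every $j\ge1$,*
$$\mathbb E[w(\mathcal A_j)\mid G_1,\dots,G_{j-1}]\le(1-c_m)\,w(\mathcal A_{j-1}).$$
*Consequently, every policy satisfies $\mathbb E R_j(T)\le2T(1-c_m)^{j-1}$.*

**Remark:** For two arms the factor is exactly $1-2^{1-m}$, so $c_m$ is optimal up to a polynomial in $m$. The regret bound holds even for a policy that ignores its observations. Small regret at a deep level of a random instance is therefore not, by itself, evidence of learning.

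### Upper Bound

By Theorem 1, the optimal sets shrink through widely separated scales. If they survive for long, many scales contain two distant clusters that each hold many arms. Directions between such clusters have short descriptions. We can then take a union bound over whole families of surviving directions, which is stronger than a union bound over single pairs.

**Theorem 2** *There is a constant $C=C(m)$ such that, for $K\ge3$, every set of at most $K$ arms in $\mathbb R^d$ satisfies*
$$\mathbb E\,\tau(\mathcal X)\le C\min\Big\{d,\ \frac{\log K}{\sqrt{\log\log K}}\Big\}.$$

**Remark:** When $K$ is unrestricted, the dependence on $d$ is tight. Appendix C shows that the supremum of $\mathbb E\,\tau$ over finite subsets of $\mathbb R^d$ is at least $d$.

### Deep Arm Sets

Although the arms are chosen before the objectives, they can behave adaptively. A *query* is a finite set $Y\subset\mathbb R^d$. Its *answer* is its winner, and its *cost* is $\log|Y|$. A strategy chooses each query using the earlier answers. If we place a tiny copy of the next query at each possible answer, a strategy of cost $B$ becomes a single set of at most $e^B$ arms. It therefore suffices to reach level $L$ at cost $L\operatorname{polylog}L$.

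The difficulty is that the first few levels decide a typical query. To get past them we build *controls*. Informally, a control for an interval $I$ of levels is a $d\times m$ matrix $W$ such that $G_jW$ is nearly a permutation matrix for $j\in I$ and nearly zero for other $j$. A *cover* of $[t]$ is a family of controls whose intervals partition $[t]$.

Let $\sigma=(1,-1,0,\dots,0)^\top$, and let $\mathbf 1$ be the all-ones vector. The *shield* of a cover is the vector $P=\sum_W W\sigma$. Its image is mixed at levels $1,\dots,t$ and small afterwards. Adding a multiple of $P$ to the difference between two points thus postpones their comparison until after level $t$.

Algorithm 1 has two subroutines. LEARN uses shielded comparisons to find a control for one new level. The errors of many controls would accumulate, so MERGE replaces several controls by one. It does so by making the next four levels search through exponentially many candidates.

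---
**Algorithm 1:** Query strategy for a deep arm set

**Input:** Number of levels $L$

Start with the empty cover. For $t=1,\dots,L$:

1. Let $2^\nu$ be the largest power of two dividing $t$, and let $I_t=\{t-2^\nu+1,\dots,t\}$.
2. For $i=0,\dots,4$, LEARN a control $E_i$ for level $t+i$, using the cover of $[t-1]$ and $E_0,\dots,E_{i-1}$.
3. Query $\{0,\ P+E_0\mathbf 1\}$, where $P$ is the shield of the cover of $[t-1]$.
4. Using $E_1,\dots,E_4$, MERGE $E_0$ and the controls inside $I_t$ into one control for $I_t$.
5. Replace the merged controls by the new one, and discard $E_0,\dots,E_4$.
---

**Theorem 3** *There is a constant $C=C(m)$ such that, for all large $L$, some arm set $\mathcal X\subset\mathbb R^d$ with $d\le L^9$ and $\log|\mathcal X|\le L(\log L)^C$ satisfies*
$$\Pr(\mathcal A_0\supsetneq\mathcal A_1\supsetneq\dots\supsetneq\mathcal A_L)\ge1-1/L .$$

**Remark:** Take $L=\lfloor\log K/(\log\log K)^C\rfloor$. Together with Theorem 2, this gives, for large $K$,
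$$\frac{\log K}{2(\log\log K)^{C}}\le D(K)\le O\Big(\frac{\log K}{\sqrt{\log\log K}}\Big).$$
On these instances, a policy that tries every arm has $L$ nonzero leading regret digits with high probability. The late digits are very small, as Theorem 1 requires.

## Conclusions

With random linear objectives, the number of priority levels that can matter among $K$ arms is $\log K/(\log\log K)^{\Theta(1)}$. This is far above the $\log^*K$ known for orthonormal arms with two objectives per level. The expected amount at stake nevertheless decreases geometrically with the level, for every arm set.

We have not determined the exponent of $\log\log K$. The exponent in our lower bound depends on $m$ and is not explicit. Closing this gap, and allowing $m$ to grow with $K$, are left for future work.

## Appendix

Inequalities between vectors are entrywise. We write $\bar\Phi$ for the standard Gaussian upper tail and $B(x,r)$ for a closed Euclidean ball.

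### A. Proof of Theorem 1

For the contraction it suffices to treat $j=1$. Let $g_1,\dots,g_m$ be the rows of $G=G_1$, and let $g_0$ be an independent standard Gaussian vector. Put $h(g)=\max_{x\in\mathcal X}\langle g,x\rangle$ and $w=w(\mathcal X)$, and let $x^*$ attain $h(g_0)$. For $s>0$, define
$$B_i^\pm=h(g_0\pm sg_i)-\langle g_0\pm sg_i,x^*\rangle\ge0,\qquad B=\sum_{i=1}^m(B_i^++B_i^-).$$
Since $\mathbb EB_i^\pm=(\sqrt{1+s^2}-1)w$, we have $\mathbb EB\le ms^2w$.

Let $\Delta=\max_y\min_i\langle g_i,y-x^*\rangle$. An arm $z\in\mathcal A_1$ is not dominated by the maximizing $y$, so $\langle g_i,z-x^*\rangle\ge\Delta$ for some $i$. The definition of $B_i^+$ gives
$$h(g_0)-\langle g_0,z\rangle\ge s\langle g_i,z-x^*\rangle-B_i^+\ge s\Delta-B .$$
The left side is also nonnegative. Hence $w-\mathbb Ew(\mathcal A_1)\ge\mathbb E(s\Delta-B)_+$.

Put $\bar\Delta=\max_y\min_i|\langle g_i,y-x^*\rangle|$. Changing the signs of rows of $G$ preserves its law and the values of $B$ and $\bar\Delta$. At least one of the $2^m$ sign choices gives $\Delta=\bar\Delta$. Therefore
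$$w-\mathbb Ew(\mathcal A_1)\ge2^{-m}\,\mathbb E(s\bar\Delta-B)_+\ge2^{-m}(s\,\mathbb E\bar\Delta-ms^2w).\tag{1}$$

Now let $y$ maximize $\|G(y-x^*)\|$, breaking ties in a fixed order. This choice is unchanged when $G$ is multiplied on the left by an orthogonal matrix. Thus $G(y-x^*)$ has a uniform direction independent of its length. Its expected length is at least $\mathbb E\max_z\langle g_1,z-x^*\rangle=w$.

For a standard Gaussian $\gamma\in\mathbb R^m$, we have $\mathbb E\|\gamma\|\le\sqrt m$ and $\mathbb E\min_i|\gamma_i|\ge\int_0^1(1-u)^m\,du=1/(m+1)$. It follows that $\mathbb E\bar\Delta\ge\kappa w$, where $\kappa=1/((m+1)\sqrt m)$. Taking $s=\kappa/(2m)$ in (1) proves the contraction.

Finally, each term of $R_j(T)$ is at most the range of $\langle\theta_{j,1},\cdot\rangle$ on $\mathcal A_{j-1}$. Given $\mathcal A_{j-1}$, this range has expectation $2w(\mathcal A_{j-1})\,\mathbb E\|\theta_{j,1}\|/\mathbb E\|g_0\|$. The regret bound follows from $w(\mathcal X)\le\mathbb E\|g_0\|$. ∎

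### B. Proof of Theorem 2

Suppose that $\Pr(\tau>l)\le1/2$ for all sets of at most $K$ arms in $\mathbb R^d$. Applying this to $\mathcal A_0,\mathcal A_l,\mathcal A_{2l},\dots$ gives $\mathbb E\tau\le2l$. We find such an $l$ for each bound.

**The bound in $d$.** For $ml\ge d$, the hyperplanes orthogonal to the rows of $G_1,\dots,G_l$ cut $\mathbb R^d$ into at most $2(eml/d)^d$ open cells. If $\tau>l$, some cell has a mixed image at every level. Given the rows up to sign, a fixed cell has this property with probability $(1-2^{1-m})^l$. So $l=O(d)$ suffices.

**The bound in $K$.** We may assume that $n=\log K$ is large. Set
$$L=\lceil An/\sqrt{\log n}\rceil,\quad s=\lceil C_1\log n\rceil,\quad r=\lfloor L/s\rfloor,\quad t_k=L+ks,\quad\varepsilon=1/n .$$
Here $C_1$ is a large constant. The constant $A$ is chosen last, and no other constant depends on it. For large $n$ we have $2L\le n$. We show that $\Pr(\tau>2L)=o(1)$.

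For $0\le k<r$, *block* $k$ consists of levels $t_k+1,\dots,t_{k+1}$. Put $D_k=\operatorname{diam}\mathcal A_{t_k}$. By a *direction* we mean a normalized difference of two distinct arms. The following events have probability $1-o(1)$.

- **(E1)** $\|G_j(u-v)\|_\infty\le4\sqrt n\,\|u-v\|$ for all directions $u,v$ and all $j\le2L$.
- **(E2)** $D_{k+1}\le\varepsilon^2D_k/3$ for all $k<r$.

The first fails with probability at most $4LmK^4e^{-8n}$. For the second, every nonempty $Y\subset\mathcal X$ satisfies
$$\operatorname{diam}(Y)/\sqrt{2\pi}\le w(Y)\le\sqrt{2n}\operatorname{diam}(Y).$$
By Theorem 1 and Markov's inequality, each $k$ fails with probability $O(n^{5/2}(1-c_m)^s)\le n^{-2}$.

*Step 1: most blocks contain two heavy clusters.* Let $\mu_k$ be the number of arms of $\mathcal X$ within distance $2D_k$ of $\mathcal A_{t_k}$. Then $K\ge\mu_0\ge\dots\ge\mu_r\ge1$. Put $p_0=2^{-m-1}$ and $\lambda=\exp(-8n/(p_0r))$.

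Call $y\in\mathcal A_{t_k}$ *heavy* if $B(y,\varepsilon^2D_k)$ contains at least $\lambda\mu_k$ arms of $\mathcal X$. Call block $k$ *split* if two heavy arms are more than $\varepsilon D_k$ apart. Both notions are determined by the first $t_k$ levels.

Suppose that $D_k>0$ and the block is not split. Call it *cleared* if no heavy arm survives its first level. We claim that this has conditional probability at least $p_0$. This is immediate if there is no heavy arm. Otherwise take a heavy $y$ and an arm $z\in\mathcal A_{t_k}$ with $\|z-y\|\ge D_k/2$, and write $G=G_{t_k+1}$. With probability at least $\bar\Phi(8/\sqrt n)^m-2mKe^{-8n}\ge p_0$,
$$G(z-y)>\frac{4D_k}{\sqrt n}\mathbf 1\qquad\text{and}\qquad\|G(y'-y)\|_\infty\le\frac{4D_k}{\sqrt n}\ \text{ for all heavy }y'.$$
In that case $z$ dominates every heavy arm, which proves the claim.

After a cleared block, any $y\in\mathcal A_{t_{k+1}}$ was not heavy in block $k$. On (E2), all arms counted by $\mu_{k+1}$ lie in $B(y,3D_{k+1})\subset B(y,\varepsilon^2D_k)$. Hence $\mu_{k+1}<\lambda\mu_k$, and at most $p_0r/8$ blocks are cleared.

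Let $U$ be the number of unsplit blocks with $D_k>0$. By Azuma's inequality, with probability $1-o(1)$ at least $p_0U-p_0r/8$ blocks are cleared. Thus, outside an event of probability $o(1)$, the condition $\tau>2L$ implies that at least $r/2$ blocks are split.

For a split block, let $v_k$ be the direction of the first pair, in a fixed order, that witnesses the split. Both arms survive $t_k$ levels, so $G_jv_k$ is mixed for all $j\le t_k$. Moreover, $v_k$ is independent of the levels in block $k$. Put $p_1=\bar\Phi(1)^m/2$. By Hoeffding's inequality, with probability at least $1-re^{-2p_1^2s}=1-o(1)$, every split block $k$ has at least $p_1s$ levels with $G_jv_k\ge\mathbf 1$.

*Step 2: short descriptions.* For $x\in\mathcal X$ and $0\le i\le\lceil\log_2K\rceil$, let $\mathcal X(x,i)$ consist of the $\min\{2^i,|\mathcal X|\}$ arms nearest to $x$. Balls centered at arms cut out at most $K^2$ subsets of $\mathcal X$. Since $K^2e^{-3n}<1$, some sample of $\lceil6n/\lambda\rceil$ points of $\mathcal X(x,i)$ meets every such ball that contains at least a $\lambda/2$ fraction of $\mathcal X(x,i)$. Fix these samples, and let $S(x)$ be their union over $i$. This set is deterministic, and $|S(x)|\le20n^2/\lambda$.

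Take $x\in\mathcal A_{2L}$ and a split block $k$, and choose $i$ with $\mu_k\le2^i<2\mu_k$. The ball $B(x,2D_k)$ contains at most $\mu_k$ arms, so they all lie in $\mathcal X(x,i)$. It also contains $B(y,\varepsilon^2D_k)$ for every heavy $y$. Hence every heavy arm is within $\varepsilon^2D_k$ of $S(x)$.

It follows that some direction $u_k$ between points of $S(x)$ satisfies $\|u_k-v_k\|\le4\varepsilon$. On (E1), $\|G_j(u_k-v_k)\|_\infty\le1/4$ for all $j\le2L$.

Outside an event of probability $o(1)$, the condition $\tau>2L$ therefore yields a family of unit vectors $(u_k)_{k\in\Lambda}$ with $|\Lambda|\ge r/2$ such that, for each $k\in\Lambda$:

- **(a)** $G_ju_k$ has an entry at most $1/4$ for every $j\le t_k$;
- **(b)** $G_ju_k\ge\frac34\mathbf 1$ for at least $p_1s$ levels $j$ of block $k$.

The family belongs to a deterministic list of size at most $K(1+400n^4/\lambda^2)^r\le e^{C_2n}$. Here we used $r\log n\le n$ and $r\log(1/\lambda)=8n/p_0$.

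*Step 3: each family is unlikely.* Fix a family from the list, and let $\delta=(\log n)^{-1/4}$.

Suppose first that at least $r/4$ indices $k\in\Lambda$ have a later index $k'\in\Lambda$ with $\|u_k-u_{k'}\|\le\delta$. For each such pair, (a) and (b) require $\|G_j(u_k-u_{k'})\|_\infty\ge1/2$ at $p_1s$ or more levels of block $k$. The blocks are independent, so the probability is at most
$$\Big[2^s\big(2me^{-1/(8\delta^2)}\big)^{p_1s}\Big]^{r/4}\le e^{-cL\sqrt{\log n}} .$$

Otherwise, at least $r/4$ of the vectors are pairwise more than $\delta$ apart. Fix $j\le L$, and let $\bar g$ be the average of the rows of $G_j$. Sudakov's inequality states that $N$ vectors at pairwise distance at least $\delta$ have Gaussian width at least $c\delta\sqrt{\log N}$. Thus $\mathbb E\max_k\langle\bar g,u_k\rangle\ge4a$, where $a=c'(\log n)^{1/4}$. By Gaussian concentration, the maximum is at least $2a$ except with probability $e^{-a^2/2}$.

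The differences between the rows and $\bar g$ are independent of $\bar g$, and have variance at most one in each unit direction. So the maximizing $u_k$ satisfies $G_ju_k\ge a\mathbf 1$, except with further probability $me^{-a^2/2}$. This violates (a). Multiplying over $j\le L$ again gives the bound $e^{-cL\sqrt{\log n}}$.

A union bound gives $\Pr(\tau>2L)\le o(1)+e^{(C_2-cA)n}$. Taking $A=2C_2/c$ completes the proof. ∎

### C. From Query Strategies to Arm Sets

A deterministic strategy is a finite rooted tree. Each internal node carries a query $Y$ and has one child for each point of $Y$. The *run* starts at the root and follows the winners. The cost of the strategy is the largest value of $\sum\log|Y|$ along a root-to-leaf path. A set $Y$ is *active* at level $j$ if $\mathcal A_j(Y)\ne\mathcal A_{j-1}(Y)$.

**Lemma 1** *For every strategy of cost $B$, every $L$, and every $\beta>0$, there is a set $\mathcal X$ of at most $e^B$ arms with the following property. With probability at least $1-\beta$, the set $\mathcal X$ is active at every level $j\le L$ at which some query of the run is active.*

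*Proof.* A uniformly random descent reaches each leaf with probability at least $e^{-B}$, so there are at most $e^B$ leaves. Associate the arm $\sum_k\varepsilon^ky_k$ with the path whose answers are $y_1,y_2,\dots$. For small $\varepsilon$, these arms are distinct and lie in the unit ball.

If two paths first differ at step $k$, their difference divided by $\varepsilon^k$ tends to $y_k-y_k'$ as $\varepsilon\to0$. Almost surely $G_j(y_k-y_k')$ has no zero entry. There are finitely many pairs of paths. So for small $\varepsilon$, with probability at least $1-\beta$, every pair compares at every level $j\le L$ as its first differing answers do.

On this event, we claim that $\mathcal A_j(\mathcal X)$ consists of the paths whose answer at each query $Y$ lies in $\mathcal A_j(Y)$. Assume this for $j-1$. If one surviving path dominates another at level $j$, the answer of the second is eliminated at the query where they split. Conversely, suppose that an answer on a surviving path is dominated by some $y'\in\mathcal A_{j-1}(Y)$. Switching to $y'$ and then following winners gives a surviving path that dominates it. This proves the claim by induction.

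Now suppose that a query $Y$ of the run is active at level $j$. Follow the run to $Y$, choose a point of $\mathcal A_{j-1}(Y)\setminus\mathcal A_j(Y)$, and then follow winners. The resulting arm is removed at level $j$. ∎

The lemma also proves the remark after Theorem 2. Choose a unit vector $v$ orthogonal to the sum of the first two rows of $G_j$, for each $j\le d-1$. The differences of these rows are independent of their sums. Almost surely, therefore, $G_jv$ is mixed for all $j\le d-1$, and the same holds in a neighborhood of $v$. Query $\{0,v_i\}$ for a long initial segment of a dense sequence $(v_i)$ on the sphere. With probability close to one, some query is active at a level between $d$ and a sufficiently large $L$. Lemma 1 then gives arm sets with $\Pr(\tau\ge d)$ arbitrarily close to one.

### D. Proof of Theorem 3

#### Identifying One Level

A comparison can be decided at any level. The next lemma lets us recover the first unshielded level from comparisons alone.

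Let $k\ge m(m+2)$, and write $z\in\mathbb R^k$ as $(z_0,\dots,z_m,z')$ with $z_i\in\mathbb R^m$. Let $\mathcal N$ be the open cone of vectors such that, for some $i\le m$, the blocks $z_0,\dots,z_{i-1}$ are mixed and $z_i<0$.

**Lemma 2** *There are $c>0$ and an integer $a\ge1$, depending only on $m$, such that every $m\times k$ matrix $H$ with orthonormal rows satisfies*
$$\Pr_{z\sim N(0,\mathrm{Id})}(Hz>0,\ z\in\mathcal N)\ge c\min_\Pi\|H-(\Pi,0)\|_F^{\,a},$$
*where $\Pi$ ranges over the $m\times m$ permutation matrices.*

*Proof.* By rotating the coordinates of $z'$, we may assume that $k=m(m+2)$. We first show that if $\{Hz>0\}$ misses $\mathcal N$, then $H=(\Pi,0)$.

Write $H=(H_0,\dots,H_m,H')$, and let $\rho_i$ be the rank of $(H_i,\dots,H_m,H')$ for $0\le i\le m+1$. Define
$$C_i=\{z:Hz>0,\ z_0,\dots,z_{i-1}\text{ mixed}\},\qquad U_i=\{z\in\ker H:z_0=\dots=z_{i-1}=0\}.$$
Since $\dim U_i=k-im-\rho_i$, the map $z\mapsto z_i$ has rank $m-(\rho_i-\rho_{i+1})$ on $U_i$.

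If $C_i\ne\emptyset$, this map is not onto. Otherwise, adding a vector of $U_i$ would move a point of $C_i$ into $\mathcal N$. Hence $C_i\ne\emptyset$ implies $\rho_i>\rho_{i+1}$. The sets $C_i$ are nested and $\rho_0=m$, so $C_m=\emptyset$.

Let $i<m$ be the last index with $C_i\ne\emptyset$. The image of $C_i$ under $z\mapsto z_i$ is open and contains no mixed or negative vector. It therefore lies in the positive orthant. That orthant contains no line, so the map vanishes on $U_i$, and $\rho_i-\rho_{i+1}=m$. This forces $i=0$ and $\rho_1=0$. Thus $H=(H_0,0)$, where $H_0$ is orthogonal and $H_0^\top$ maps the positive orthant into itself. A nonnegative orthogonal matrix is a permutation matrix, as required.

For the quantitative statement, put
$$F(H)=\max_{\|z\|\le1}\min\{\operatorname{dist}(z,\mathcal N^c),\ 1-\|z\|,\ (Hz)_1,\dots,(Hz)_m\}.$$
This function is nonnegative, continuous, and semialgebraic. We have shown that it vanishes only at matrices $(\Pi,0)$.

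We use the Łojasiewicz inequality in the following form (Bochnak, Coste, and Roy 1998, Corollary 2.6.7). If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^b\le C|f_1|$ for some positive integer $b$ and constant $C$. Hence $F(H)\ge c\min_\Pi\|H-(\Pi,0)\|_F^b$.

The set $\{Hz>0\}\cap\mathcal N$ contains an open ball of radius $F(H)$ inside the unit ball. Its Gaussian measure is therefore at least $cF(H)^{m(m+2)}$. ∎

#### Parameters and Conventions

With $a$ as in Lemma 2, let $\ell=\lceil\log_2L\rceil$ and set
$$\eta_5=\ell^{-3},\qquad\eta_{i-1}=\eta_i^{2a+1}\ \ (i=1,\dots,5),\qquad M=\ell/\eta_0 .$$
These are all fixed powers of $\ell$. A probability is *negligible* if it is at most $e^{-c\ell^2}$. This property is preserved under unions of polynomially many events in $L$.

A matrix $W\in\mathbb R^{d\times m}$ is a control for an interval $I$, with *leak* $\eta$ and *drift* $\alpha$, if the following hold.

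- For each $j\in I$, after permuting the rows of $G_j$, the diagonal entries of $G_jW$ are within $\alpha$ of one. Its other entries have absolute value at most $\eta$.
- For each $j\in[2L]\setminus I$, all entries of $G_jW$ have absolute value at most $\eta$.

All covers below have at most $2\ell$ intervals, leak at most $\eta_5$, and drift at most $\ell^{-1/2}$. Within a subroutine, we order the rows of each level as its control prescribes. The shield of a cover of $[t]$ with leak $\eta$ then satisfies
$$G_jP=\sigma+o(1)\quad(j\le t),\qquad\|G_jP\|_\infty\le4\ell\eta\quad(t<j\le2L).\tag{2}$$

Coordinates of $\mathbb R^d$ are *fresh* if the strategy has not yet used them. The corresponding columns of all the $G_j$ are independent of the history and of the columns used so far. The strategy also uses private randomness, which we fix at the end.

#### LEARN

**Lemma 3** *Let $i\in[5]$, $t\le L+4$, and $\eta_0^{-2}\le k\le L^2$. Given a cover of $[t-1]$ with leak $\eta_{i-1}$, we can compute a matrix $W$ at cost $O(k\eta_0^{-3})$, using $k$ fresh coordinates. Except with negligible probability, $W$ is a control for $\{t\}$ with leak and drift $\eta_i$, and all entries of $G_jW$ for $j<t$ have absolute value at most $\ell/\sqrt k$.*

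*Proof.* Put $\eta=\eta_i$ and $\zeta=\eta_{i-1}$. Let $F_j$ consist of the fresh columns of $G_j$, divided by $\sqrt k$. By Bernstein's inequality, except with negligible probability, the Gram matrix of the rows of $F_1,\dots,F_{2L}$ is entrywise within $\ell/\sqrt k\le\ell\zeta$ of the identity.

Draw $\lceil k\zeta^{-3}\rceil$ independent standard Gaussian vectors $g$ on the fresh coordinates. For each, query $\{0,\ \ell P+g/\sqrt k\}$. Call $g$ *negative* if the first non-mixed vector among $\ell G_jP+F_jg$, for $j\ge t$, is negative. By (2), except with negligible probability, all these queries are undecided before level $t$. Their answers then reveal which samples are negative.

Fix a $\zeta$-net, in Frobenius norm, of the $m\times k$ matrices with orthonormal rows. It can be chosen with at most $(3\sqrt m/\zeta)^{mk}$ elements. Let $\hat H$ minimize over this net the empirical version of
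$$\operatorname{err}(H)=\Pr_g(Hg>0,\ g\text{ negative}).$$
By Hoeffding's inequality, all empirical values are within $\zeta$ of their means, except with negligible probability.

Orthonormalize the rows of $F_t,\dots,F_{t+m}$, obtaining $O_0,\dots,O_m$. Each row moves by $O(\ell\zeta)$. By (2), the vectors $\ell G_{t+h}P+F_{t+h}g$ and $O_hg$ differ by $O(\ell^2\zeta)$ for $0\le h\le m$, except with negligible probability over $g$. Their sign patterns therefore agree except with probability $O(\ell^2\zeta)$.

In particular, the net point nearest to $O_0$ has error $O(\ell^2\zeta)$, and hence so does $\hat H$. Therefore
$$\Pr_g\big(\hat Hg>0,\ (O_0g,\dots,O_mg)\in\mathcal N\big)=O(\ell^2\zeta)=O(\eta^{2a}),$$
where we omit the block $z'$, on which $\mathcal N$ does not depend. Lemma 2 gives $\|\hat H-\Pi O_0\|_F=O(\eta^2)$ for some $\Pi$.

Let $W=\hat H^\top/\sqrt k$ on the fresh coordinates, so that $G_jW=F_j\hat H^\top$. This matrix is within $O(\eta^2)$ of a permutation matrix for $j=t$, and within $O(\eta^2)$ of zero for every other $j\le2L$. For large $L$ these errors are at most $\eta$.

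Finally, whether a sample is negative does not depend on $F_j$ for $j<t$. Thus $\hat H$, as defined from these labels, is independent of those matrices. The entries of $F_j\hat H^\top$ for $j<t$ are consequently $N(0,1/k)$, which proves the last claim. ∎

#### Searching with Four Levels

Suppose that we have a cover of $[t]$ with shield $P$, and controls $E_1,\dots,E_4$ for levels $t+1,\dots,t+4$ with leak and drift at most $\eta_5$. For a scalar $z_0$ and vectors $z_1,\dots,z_4\in\mathbb R^m$, write
$$[z_0;z_1,z_2,z_3,z_4]=z_0P+\sum_{h=1}^4E_hz_h .$$
For bounded arguments, the image of this vector is $z_0\sigma+o(1)$ at levels $j\le t$ and $z_h+o(1)$ at level $t+h$. Let $f=[0;\sigma,-\mathbf 1,-\mathbf 1,0]$.

**Lemma 4** *Let $N\ge2$, and let $u_1,\dots,u_N$ satisfy $\|G_ju_i\|_\infty\le1/20$ for all $j\le t+4$. Call $i$ good if $G_j(u_i+f)$ is mixed for every $j\le t$. If a good index exists, the largest one can be found at cost $O(\log N)$.*

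*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $\lambda\in[-1,1]$, put
$$b=[1;\ \sigma-\tfrac12\mathbf 1,\ \mathbf 1,\ -\mathbf 1,\ 0],\qquad v_\lambda=[5;\ 5\sigma,\ 5\sigma,\ 5(\mathbf 1-e_1)+\lambda e_1,\ -5\cdot\mathbf 1].$$

Let $\varphi(\lambda)$ be the first entry of $G_{t+3}v_\lambda$. It is affine, and $\varphi(\pm1)=\pm1+o(1)$. The query $\{0,v_\lambda\}$ is undecided through level $t+2$. If $\varphi(\lambda)\ge0$, then $v_\lambda$ wins at level $t+3$. Otherwise $0$ wins at level $t+4$. Bisection with $O(\log N)$ queries therefore finds $v=v_\lambda$ with $0\le\varphi(\lambda)\le1/(2N)$.

Now query the union of the $N$ triples
$$o_i=iv,\qquad x_i=iv+u_i+f,\qquad b_i=iv+b .$$
Through level $t+2$, the images of the offsets $u_i+f$ and $b$ have entries of absolute value below $2$, while the image of $v$ is $5\sigma+o(1)$. Points in different triples are thus incomparable at these levels. Within a triple, the following happens.

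- Through level $t$, the point $b_i$ is incomparable with the other two. Both $o_i$ and $x_i$ survive if $i$ is good. Otherwise exactly one of them survives.
- At level $t+1$, the only possible domination is that of $b_i$ by $x_i$. It occurs whenever $x_i$ is still present.
- At level $t+2$, the points are totally ordered, with $b_i$ above $o_i$ and $o_i$ above $x_i$.

The survivor of the triple is therefore $o_i$ if $i$ is good, and is $x_i$ or $b_i$ otherwise.

Let $i^*$ be the largest good index. At level $t+3$, the image of $v$ is nonnegative, and the images of the two offsets are at most $-0.9\cdot\mathbf 1$. So $o_{i^*}$ dominates every survivor of smaller index. Every survivor of larger index has first entry at most $1/2-0.9<0$, and hence cannot dominate $o_{i^*}$.

At level $t+4$, the image of $v$ is $-5\cdot\mathbf 1+o(1)$, and the images of the offsets have entries of absolute value below $0.1$. Thus $o_{i^*}$ dominates every remaining point and is the winner. ∎

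#### MERGE

**Lemma 5** *In the setting above, let $t\le L$, let the cover have drift $\alpha$, and let $I$ be a union of its last intervals. Suppose that the entries of $G_jE_h$ have absolute value at most $\eta_5/\sqrt{|I|}$ for $j\le t$ and $h\in[4]$. At cost $O(M^2|I|)$, using $mL^7$ fresh coordinates, we can find a control for $I$ with leak $\eta_0$ and drift $\alpha+O(\ell\eta_5)$, except with negligible probability.*

*Proof.* We construct column $h\in[m]$ of the new control. Let $V$ be the sum of the controls inside $I$, and let $Q$ be the shield formed from the other controls of the cover. Put
$$\rho=200\sqrt{|I|},\qquad y=Q-V(3\cdot\mathbf 1-2e_h)+\rho f .$$
For $j\le t$ we have $\|G_j\rho f\|_\infty=O(\eta_5)$. Hence $G_jy=\sigma+o(1)$ for $j\in[t]\setminus I$. For $j\in I$, entry $h$ of $G_jy$ equals $-a_j$, where $|a_j-1|\le\alpha+O(\ell\eta_5)$, and the other entries are $-3+o(1)$.

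Draw $N=\lceil e^{2M^2|I|}\rceil$ independent candidates $\xi_i\sim N(0,L^{-7}\mathrm{Id})$ on $L^7$ fresh coordinates. Define $u_i$ by
$$u_i+f=(y+\xi_i/M)/\rho .$$
Given the objectives, the vector $\Gamma=(G_j\xi_i)_{j\le2L}$ is centered Gaussian, with a covariance $\Sigma$ that does not depend on $i$. By Bernstein's inequality, except with negligible probability,
$$\|\Sigma-\mathrm{Id}\|_{\rm op}\le2Lm\ell/L^{7/2}\le L^{-2}.$$
We condition on objectives with this property.

The probability that $\|G_j\xi_i\|_\infty>4M\sqrt{|I|}$ for some $i$ and some $j\le2L$ is at most $4LmNe^{-4M^2|I|}$, which is negligible. Outside this event, $\|G_ju_i\|_\infty\le(4+4\sqrt{|I|})/\rho<1/20$, so Lemma 4 applies. A candidate is good when $G_jy+\Gamma_j/M$ is mixed for all $j\le t$.

Call a candidate *accurate* if $a_jM<\Gamma_{j,h}\le a_jM+\ell$ for all $j\in I$, and all other entries of $\Gamma$ have absolute value at most $\ell$. We claim that
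$$\Pr(\text{good})\ge ce^{-M^2|I|},\qquad\Pr(\text{not accurate}\mid\text{good})\text{ is negligible}.\tag{3}$$

First suppose that $\Sigma=\mathrm{Id}$. Goodness imposes a separate condition on each $\Gamma_j$, so these vectors remain independent under the conditioning. For $j\notin I$, the condition is absent or has probability at least $1-2e^{-M^2/4}$. It is thus conditionally negligible that $\|\Gamma_j\|_\infty>\ell$.

For $j\in I$, the condition holds whenever $\Gamma_{j,h}>a_jM$ and one specified other entry is negative. Its probability is therefore at least $\frac12\bar\Phi(a_jM)\ge e^{-M^2}$. The condition requires either $\Gamma_{j,h}>a_jM$ or another entry above $2M\ge a_jM+\ell$. If it holds and $\Gamma_j$ is inaccurate, one of the following occurs:

- some entry of $\Gamma_j$ exceeds $a_jM+\ell$;
- $\Gamma_{j,h}>a_jM$, and another entry has absolute value above $\ell$.

Since $\bar\Phi(x+\ell)\le e^{-\ell^2/2}\bar\Phi(x)$ for $x\ge0$, these events have total probability at most $3me^{-\ell^2/2}\bar\Phi(a_jM)$. This proves (3) when $\Sigma=\mathrm{Id}$.

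In general, the densities of $N(0,\Sigma)$ and $N(0,\mathrm{Id})$ on $\mathbb R^{2Lm}$ are within a constant factor on $\{\|\Gamma\|\le L\}$. Both laws give the complement probability at most $e^{-cL^2}$. Since $M^2|I|=o(L^2)$, both parts of (3) carry over.

By (3) and the choice of $N$, a good candidate exists except with negligible probability. The last good candidate $\xi_{i^*}$ has the law of a single candidate conditioned on being good. It is therefore accurate except with negligible probability.

Take $\xi_{i^*}/M$ as column $h$. Since $\ell/M=\eta_0$, accuracy gives the claimed leak and drift. The row order at each level of $I$ is that of the old control, so it is the same for all $m$ columns. Each column costs $O(\log N)=O(M^2|I|)$. ∎

#### Completing the Proof

Run Algorithm 1. Before step $t$, the cover consists of the dyadic intervals given by the binary expansion of $t-1$, and it has leak $\eta_0$. Together with the five temporary controls, there are at most $2\ell$ intervals.

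In line 2, apply Lemma 3 with $k=|I_t|\eta_0^{-2}$. This produces $E_0,\dots,E_4$ with leaks and drifts $\eta_1,\dots,\eta_5$. At levels before its own, each has entries of absolute value at most $\ell\eta_0/\sqrt{|I_t|}\le\eta_5/\sqrt{|I_t|}$.

The vector $P+E_0\mathbf 1$ in line 3 has a mixed image at every level before $t$ and a positive image at level $t$. That query is therefore active at level $t$.

The interval $I_t$ is the union of $\{t\}$ and the last $\nu$ intervals of the old cover. Lemma 5 thus gives the dyadic cover of $[t]$, again with leak $\eta_0$. A control for an interval of length $2^\nu$ is obtained from $E_0$ and controls for shorter intervals. By induction on $\nu$, its drift is $O((\nu+1)\ell\eta_5)=O(1/\ell)$. This is below $\ell^{-1/2}$, so the conditions on covers hold throughout.

We fix the number of queries and their maximum sizes in advance, and continue arbitrarily after an unexpected answer. Step $t$ then costs $|I_t|\ell^{O(1)}$ on every path. Since $\sum_{t\le L}|I_t|\le L(\ell+1)$, the total cost is $L\ell^{O(1)}$. The number of coordinates used is at most $L(5L^2+mL^7)\le L^9$.

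The total failure probability is negligible. Some value of the private randomness therefore gives a deterministic strategy whose run, with probability at least $1-1/(2L)$, contains an active query for every level $1,\dots,L$. Lemma 1 with $\beta=1/(2L)$ gives the required arm set. ∎
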